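\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\congest}{\textnormal{\textsc{Congest}}}
\newcommand{\shift}{\textnormal{\textsc{ShiftMDS}}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathrm{Prob}}
\newcommand{\opt}{\mathrm{OPT}}

\title{A Short Proof that Minimum Dominating Set\\ Can Be Approximated in $O(\log\Delta)$ Awake Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the unweighted \textit{Minimum Dominating Set (MDS)} problem in the sleeping \congest{} model, where nodes know the maximum closed-neighborhood size $\Delta$ and are charged only for the rounds in which they are awake.
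Ji, Pai, and Pemmaraju (2026) obtained an expected $O(\log\Delta)$-approximation in $O(\log^2\Delta)$ rounds with $O(\log\Delta)$ worst-case awake complexity.
We give a short, self-contained proof of this theorem through a simpler algorithm.
In each stage, a node uses one geometric random variable both as its wake-up time and as its threshold for joining the dominating set.
A single exchange argument then bounds both the cost and the progress of the stage.
The proof needs no degree estimates, concentration inequalities, or virtual binary trees.

Adding a random offset to the thresholds also improves their tradeoff theorem. For every $2\le\alpha\le\Delta$, we obtain an expected $O(\alpha\log_\alpha\Delta)$-approximation in $O(\log_\alpha^2\Delta)$ rounds with $O(\log_\alpha\Delta)$ awake complexity.
\end{abstract}

\noindent\textbf{CCS Concepts:} Theory of computation~Distributed algorithms

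\noindent\textbf{Keywords:} dominating set, sleeping model, awake complexity, random shifts

\section{Introduction}

A set $D$ of nodes in a graph $G=(V,E)$ \emph{dominates} a node if it contains that node or one of its neighbors.
The \emph{Minimum Dominating Set (MDS)} problem asks for a smallest set that dominates all of $V$.
When closed neighborhoods have size at most $\Delta$, the sequential greedy algorithm comes within a factor $1+\ln\Delta$ of the optimum~\cite{johnson,chvatal}.
In the \congest{} model, Jia, Rajaraman, and Suel~\cite{jrs} achieved an expected factor of $O(\log\Delta)$ in $O(\log n\log\Delta)$ rounds.
The same factor can be reached in $O(\log^2\Delta)$ rounds, either by rounding a linear program, as shown by Kuhn, Moscibroda, and Wattenhofer~\cite{kmw}, or by the parallel greedy algorithm of Grunau, Mitrovi\'c, Rubinfeld, and Vakilian~\cite{gmrv}.

For a battery-powered device, the time spent with the radio on can matter more than the total running time.
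The \emph{sleeping} model of Chatterjee, Gmyr, and Pandurangan~\cite{cgp} measures this cost by counting the rounds in which a node is awake.
This count can be very small. For example, a maximal independent set can be found in polylogarithmic time with $O(\log\log n)$ awake rounds per node~\cite{dmp,gp}.

Ji, Pai, and Pemmaraju~\cite{jpp} recently showed that $O(\log\Delta)$ awake rounds suffice for MDS, with the same asymptotic approximation factor and running time as in~\cite{gmrv}.
They simulate the algorithm of~\cite{gmrv} using sampled estimates of the number of undominated neighbors of each node.
Their proof combines concentration bounds for these estimates, an accounting of the estimates that fail, wake schedules built from virtual binary trees, and a two-parameter generalization of~\cite{gmrv} that takes over once degrees are too small to estimate.
This leads to the question addressed here.

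\begin{mdframed}
\textbf{Core Question:} Does an $O(\log\Delta)$-approximation with $O(\log\Delta)$ awake rounds have a direct proof, in which no degree estimate has to be shown accurate?
\end{mdframed}

\subsection{The Sleeping Model}

We use the same model as~\cite{jpp}.
The $n$ nodes of $G$ start together and share a round counter.
In a round in which it is awake, a node may compute, draw private random values, and exchange $O(\log n)$-bit messages with its awake neighbors.
It also chooses the next round in which it will be awake.
Until then it does nothing, and messages addressed to it are dropped.
The \emph{round complexity} is the length of the execution, and the \emph{awake complexity} is the largest number of rounds that any one node spends awake.

Write $N^+(v)$ for the closed neighborhood of $v$. All nodes know $\Delta=\max_v|N^+(v)|$, and we assume $\Delta\ge2$.
Let $\opt$ be the size of a minimum dominating set.
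Since $\opt$ closed neighborhoods cover $V$, every $A\subseteq V$ satisfies
\begin{equation}\label{eq:opt}
  |A|\le\opt\cdot\max_{v}|A\cap N^+(v)|.
\end{equation}
In particular, $n\le\Delta\cdot\opt$.
We use no other property of $\opt$. Inequality~\eqref{eq:opt} also holds for the fractional optimum (sum the constraints of the nodes in $A$), and hence so do our guarantees.

\subsection{Our results}

Our main contribution is a new proof of the following theorem.

\begin{theorem}[{\cite[Theorem~1]{jpp}}]\label{thm:main}
In the sleeping \congest{} model, a dominating set of expected size $O(\log\Delta)\cdot\opt$ can be computed with round complexity $O(\log^2\Delta)$ and awake complexity $O(\log\Delta)$.
\end{theorem}

Section~\ref{sec:main} contains the whole proof and uses no outside result.
The output is a dominating set, and both complexity bounds hold, in every execution.
Messages are single bits, and each node can fix its entire wake schedule in the first round.

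Section~\ref{sec:tradeoff} extends the argument to a tradeoff. That section is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:tradeoff}
Let $2\le\alpha\le\Delta$. In the sleeping \congest{} model, a dominating set of expected size $O(\alpha\log_\alpha\Delta)\cdot\opt$ can be computed with round complexity $O(\log_\alpha^2\Delta)$ and awake complexity $O(\log_\alpha\Delta)$.
\end{theorem}

The tradeoff in~\cite[Theorem~2]{jpp} requires $\alpha\le\log n$, hides $\mathrm{poly}(\log\log n)$ factors in its bounds, and takes $\tilde O(\log\Delta\cdot\log_\alpha\Delta)$ rounds.
It also allows $1<\alpha<2$, where its bounds follow from our case $\alpha=2$.

\subsection{Closest earlier results}

The outline of our algorithm is not new.
Grunau et al.~\cite[Section~4]{gmrv} sample elements at a rate that doubles from stage to stage and keep each sample for a whole stage, although there every set draws its own sample.
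Our way of bounding the cost, by counting the nodes that dominate a given node first, is also theirs.
Closer still is the beeping algorithm for set cover of G\"otte, Kolb, Scheideler, and Werthmann~\cite{gksw}.
In each of its phases some elements become active at random, and each set wakes at a geometrically distributed time and joins if the activity it hears reaches a fixed threshold.
Their uncovered elements listen throughout the execution, and their analysis uses tail bounds to obtain an expected $O(\Delta^{3/k}\log^2\Delta)$-approximation in $O(k^3)$ time.
Waking each node once per stage to decide, and using it as a sample in at most one stage, follows~\cite{jpp}.

What we add is a threshold tied to the wake-up time, together with the analysis that this permits.

\subsection{Challenges and ideas}

\noindent\textbf{Challenge 1: A node can follow only one stage closely.}
We use $\Theta(\log\Delta)$ stages of $\Theta(\log\Delta)$ iterations each.
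Every node stays awake through at most one random stage, and we call it a \emph{witness} of that stage.
A stage tries to dominate only its own witnesses.
These are awake, so they know their status and their neighbors can count them exactly.

\medskip
\noindent\textbf{Challenge 2: A stage might help only its witnesses.}
The selected nodes depend on the sample, so they could dominate the witnesses and little else.
A stage could also be wasteful, with many nodes joining at once to dominate the same witnesses.
We prevent both problems by letting the threshold for joining grow by one in each iteration.
Suppose that $v$ is among the first nodes to dominate a witness $u$.
Had $v$ woken one iteration earlier, it would have needed one witness fewer.
It would then have joined \emph{even if $u$ were not a witness}, and it would have been the \emph{only} first dominator of $u$.
For geometric wake-up times, this shift changes probabilities by a constant factor.
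Lemma~\ref{lem:shift} turns this observation into an inequality, from which the approximation bound follows by a linear recurrence.

\subsection{Other related work}

Each of the two effects of the shift has a precedent.
Miller, Peng, and Xu~\cite{mpx} showed that memoryless start times produce few near-ties, and~\cite{gksw} applies their argument to set cover.
In differential privacy, Gupta, Ligett, McSherry, Roth, and Talwar~\cite{glmrt} showed that a noisy sequential greedy algorithm is insensitive to any one element, since an element stops mattering once it is covered.
Ghazi, Kamath, Kumar, Manurangsi, and Sealfon~\cite{gkkms} prove a one-sided version of this for threshold tests with exponential noise, and they apply it to set cover on random subsamples.
Finally, the principle that an algorithm insensitive to one sample point also performs well outside its sample is standard in learning theory~\cite{be}.

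\section{The \texorpdfstring{\shift}{ShiftMDS} algorithm}
\label{sec:main}

Let $L=\lceil\log_{3/2}(4\Delta)\rceil$, and let $\pi$ be the probability distribution on $\{0,\dots,L\}$ with $\pi_{k+1}=\frac32\pi_k$.
Since $\pi_{L-j}=(2/3)^j\pi_L$, we have
\[
  \pi_0\le\frac1{4\Delta}\qquad\text{and}\qquad\pi_L\ge\frac13 .
\]
Every node $v$ draws independent values $I_v,J_{v,0},\dots,J_{v,L-1}$ from $\pi$.
It is a \emph{witness} of stage $I_v$, or of no stage if $I_v=L$. Its \emph{turn} in stage $i$ is iteration $J_{v,i}$.
The \emph{count} $c_i^k(v)$ is the number of witnesses of stage $i$ in $N^+(v)$ that are undominated at the start of iteration $k$ of that stage.
Counts never increase within a stage.
Algorithm~\ref{alg:shift} gives the pseudocode; Line~\ref{line:last} ensures that the output is a dominating set.

\begin{algorithm}[ht]
\caption{\shift}
\label{alg:shift}
\begin{algorithmic}[1]
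\State $D\gets\emptyset$; every node $v$ draws $I_v,J_{v,0},\dots,J_{v,L-1}$ independently from $\pi$.
\For{$i=0,\dots,L-1$} \Comment{stages}
  \For{$k=0,\dots,L$} \Comment{iterations}
    \State All nodes $v$ with $J_{v,i}=k$ and $c_i^k(v)\ge L+k$ join $D$ simultaneously.\label{line:join}
  \EndFor
\EndFor
\State All nodes that are still undominated join $D$.\label{line:last}
\end{algorithmic}
\end{algorithm}

\subsection{Wake schedule}

\begin{lemma}\label{lem:awake}
Algorithm~\ref{alg:shift} can be run with $1$-bit messages in $L(2L+3)+1$ rounds, with each node awake in at most $5L+3$ of them.
\end{lemma}

\begin{proof}
A status round precedes each stage and Line~\ref{line:last}.
In it all nodes are awake and the members of $D$ broadcast a bit, so every node learns whether it is dominated.

Iteration $k$ of stage $i$ takes two rounds, in which the nodes $v$ with $I_v=i$ or $J_{v,i}=k$ are awake.
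In the first, the undominated witnesses broadcast a bit. Each node whose turn it is thus learns its count, including itself if appropriate.
In the second, the nodes that join $D$ broadcast a bit, so every witness again knows whether it is dominated.

A node is awake for $L+1$ status rounds, for $2L$ rounds in its turns, and for at most $2(L+1)$ rounds as a witness.
\end{proof}

\subsection{Analysis}
\label{subsec:analysis}

For $0\le i\le L$, let $U_i$ be the set of nodes left undominated by the stages before $i$. Thus $U_0=V$, and $U_L$ is the set added in Line~\ref{line:last}. Define
\[
  W_i=\{u\in U_i:I_u=i\},\qquad
  q_i(u)=\pr[u\in U_i\mid I_u=i],\qquad
  w_i=\e[|W_i|]=\pi_i\sum_u q_i(u).
\]
For $i<L$, let $D_i$ be the set of nodes that join in stage $i$.
A node $v\in D_i\cap N^+(u)$ is a \emph{first dominator} of $u$ in stage $i$ if $u$ is undominated when the turn of $v$ begins.
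Let $X_{u,i}$ be the number of such nodes.

\subsubsection{The exchange argument}

A witness has no effect on the execution until it is dominated.

\begin{lemma}\label{lem:silent}
Take any execution and raise $I_u$ to a larger value, keeping all other draws.
After every iteration that leaves $u$ undominated in the original execution, the two executions have the same set $D$.
This holds through the end of stage $I_u$ (the original value) in any case, and through all stages if the new value is $L$.
\end{lemma}

\begin{proof}
In the stages concerned, $u$ is never a witness in the new execution.
Suppose, by induction, that $D$ is the same at the start of such an iteration.
Nodes outside $N^+(u)$ have the same counts in both executions, so they make the same decisions.
Nodes in $N^+(u)$ do not join in the original execution. Their counts are no larger in the new one, so they do not join there either.
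\end{proof}

\begin{lemma}[Shifting]\label{lem:shift}
For every node $u$ and every stage $i$,
\[
  \e[X_{u,i}\mid I_u=i]\le\tfrac14\,q_i(u)+\tfrac32\bigl(q_i(u)-q_{i+1}(u)\bigr).
\]
\end{lemma}

\begin{proof}
For $v\in N^+(u)$, let $F_v$ be the event that $v$ is a first dominator of $u$ in stage $i$, and let $S_v$ be the event that it is the sole one.
Fix all draws other than $I_u$ and $J_{v,i}$. We claim that, for $k\ge1$,
\begin{equation}\label{eq:exchange}
  F_v\text{ holds for }(I_u,J_{v,i})=(i,k)
  \quad\Longrightarrow\quad
  S_v\text{ holds for }(I_u,J_{v,i})=(i+1,k-1).
\end{equation}
First raise $I_u$ to $i+1$.
By Lemma~\ref{lem:silent}, the set $D$ evolves as before up to the start of iteration $k$ of stage $i$.
So no node of $N^+(u)$ joins before that iteration, and the count of $v$ loses only $u$. This gives $c_i^{k-1}(v)\ge c_i^k(v)\ge L+k-1$.
Now lower $J_{v,i}$ to $k-1$.
This affects nothing before iteration $k-1$, and no other node's decision in that iteration.
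Hence $v$ joins in iteration $k-1$, ahead of all other nodes of $N^+(u)$, which proves~\eqref{eq:exchange}.

Average~\eqref{eq:exchange} over the fixed draws, multiply by $\pi_k=\frac32\pi_{k-1}$, and sum over $k\ge1$.
For $k=0$, note that $F_v$ implies $u\in U_i$, an event that does not depend on $J_{v,i}$. Together these give
\begin{equation}\label{eq:single}
  \pr[F_v\mid I_u=i]\le\pi_0\,q_i(u)+\tfrac32\,\pr[S_v\mid I_u=i+1].
\end{equation}
The events $S_v$ are disjoint, and each implies $u\in U_i\setminus U_{i+1}$.
The stages before $i$ run identically for $I_u=i$ and $I_u=i+1$, so
\[
  \sum_{v\in N^+(u)}\pr[S_v\mid I_u=i+1]\le\pr[u\in U_i\setminus U_{i+1}\mid I_u=i+1]=q_i(u)-q_{i+1}(u).
\]
Summing~\eqref{eq:single} over $v\in N^+(u)$ and using $\Delta\pi_0\le\frac14$ finishes the proof.
\end{proof}

\subsubsection{Approximation analysis}

Since $L=O(\log\Delta)$, Theorem~\ref{thm:main} follows from Lemma~\ref{lem:awake} and the next bound.

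\begin{theorem}\label{thm:approx}
The output of Algorithm~\ref{alg:shift} satisfies $\e[|D|]\le38L\cdot\opt$.
\end{theorem}

\begin{proof}
Let $X_i=\sum_{u\in W_i}X_{u,i}$.
Multiplying Lemma~\ref{lem:shift} by $\pi_i$, summing over $u$, and using $\frac32\pi_i=\pi_{i+1}$, we get
\begin{equation}\label{eq:key}
  \e[X_i]\le\tfrac74\,w_i-w_{i+1}.
\end{equation}

\textit{Progress of a stage.}
In its turn, a node either joins $D$ or has a count below $2L$.
So at the end of stage $i$, every closed neighborhood contains fewer than $2L$ undominated nodes of $W_i$.
By~\eqref{eq:opt}, at most $2L\cdot\opt$ nodes of $W_i$ remain undominated.
Each of the others has a first dominator, so $X_i\ge|W_i|-2L\cdot\opt$.
Comparing with~\eqref{eq:key} yields
\[
  w_{i+1}\le\tfrac34\,w_i+2L\cdot\opt .
\]
As $w_0=\pi_0n\le\opt$, induction gives $w_i\le8L\cdot\opt$ for all $i\le L$.

\textit{Cost of a stage.}
Every node of $D_i$ is a first dominator of at least $L$ nodes of $W_i$, so $L|D_i|\le X_i$.
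By~\eqref{eq:key}, $\e[|D_i|]\le\frac74w_i/L\le14\cdot\opt$.

\textit{Cost of Line~\ref{line:last}.}
By Lemma~\ref{lem:silent}, a node $u\in U_L$ stays in $U_L$ when $I_u$ is raised to $L$.
Hence $\pr[u\in U_L]\le q_L(u)$, and $\e[|U_L|]\le w_L/\pi_L\le24L\cdot\opt$.

The $L$ stages and Line~\ref{line:last} therefore add at most $(14L+24L)\cdot\opt$ nodes in expectation.
\end{proof}

\section{The tradeoff theorem}
\label{sec:tradeoff}

With fewer stages, each stage has to make more progress. We achieve this by making it unlikely that any single witness changes a decision.

Fix an integer $b\ge2$, and set $L=\lceil\log_b\Delta\rceil$ and $m=2b(b+1)$.
Let $\pi$ now be the distribution on $\{0,\dots,L\}$ with $\pi_{k+1}=b\pi_k$, so that $\pi_0\le1/\Delta$ and $\pi_L\ge1/2$.
For each stage $i$, every node $v$ also draws an independent \emph{offset} $R_{v,i}$, uniform in $\{0,\dots,m-1\}$.
We run Algorithm~\ref{alg:shift} with the threshold test in Line~\ref{line:join} replaced by
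\[
  c_i^k(v)\ge m(L+k)+R_{v,i}.
\]
All thresholds lie between $mL$ and $3mL$.
Lemmas~\ref{lem:awake} and~\ref{lem:silent} still hold, because their proofs use neither $\pi$ nor the values of the thresholds.
We keep the notation of Section~\ref{subsec:analysis}.

\begin{lemma}[Shifting with offsets]\label{lem:offset}
For every node $u$ and every stage $i$,
\[
  \e[X_{u,i}\mid I_u=i]\le(b+1)\,q_i(u)
  \qquad\text{and}\qquad
  q_{i+1}(u)\le\pr[u\in U_{i+1}\mid I_u=i]+\frac{q_i(u)}{2b}.
\]
\end{lemma}

\begin{proof}
For $v\in N^+(u)$, redefine $F_v$ as the event that $u$ is undominated at the start of iteration $k=J_{v,i}$ of stage $i$ and $c_i^k(v)\ge m(L+k)$.
Implication~\eqref{eq:exchange} remains true.
Indeed, after $I_u$ is raised, Lemma~\ref{lem:silent} shows that no node of $N^+(u)$ joins before iteration $k$ and that
\[
  c_i^{k-1}(v)\ge m(L+k)-1\ge m(L+k-1)+R_{v,i}.
\]
So lowering $J_{v,i}$ to $k-1$ makes $v$ the sole first dominator of $u$.
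Thus~\eqref{eq:single} holds with $b$ in place of $\frac32$, and summing over $v$ as before gives
\begin{equation}\label{eq:offset}
  \sum_{v\in N^+(u)}\pr[F_v\mid I_u=i]\le\Delta\pi_0\,q_i(u)+b\bigl(q_i(u)-q_{i+1}(u)\bigr)\le(b+1)\,q_i(u).
\end{equation}
The event $F_v$ holds for every first dominator $v$ of $u$ in stage $i$, so the first bound follows.

For the second bound, compare the executions with $I_u=i$ and $I_u=i+1$, all other draws being equal.
Suppose that they produce different sets $U_{i+1}$, and consider the first iteration in which some node $v$ decides differently.
This iteration lies in stage $i$, and $D$ is the same in both executions when it begins.
The two counts of $v$ must differ, so $v\in N^+(u)$, the node $u$ is undominated, and the counts differ by exactly one.
Hence, in the execution with $I_u=i$, the event $F_v$ holds and the count of $v$ equals $m(L+J_{v,i})+R_{v,i}$.
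Both $F_v$ and this count are determined by the draws other than $R_{v,i}$.
So for a given $v$, this has probability at most $\pr[F_v\mid I_u=i]/m$.
By~\eqref{eq:offset}, the two sets $U_{i+1}$ differ with probability at most $(b+1)q_i(u)/m=q_i(u)/(2b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
\textit{Approximation.}
Thresholds are at most $3mL$, so~\eqref{eq:opt} gives $|W_i\cap U_{i+1}|\le3mL\cdot\opt$.
Multiplying the second bound of Lemma~\ref{lem:offset} by $\pi_{i+1}=b\pi_i$ and summing over $u$, we obtain
\[
  w_{i+1}\le b\,\e[|W_i\cap U_{i+1}|]+\tfrac12w_i\le3bmL\cdot\opt+\tfrac12w_i .
\]
Since $w_0\le\opt$, it follows that $w_i\le6bmL\cdot\opt$ for all $i\le L$.
Thresholds are at least $mL$, so the first bound of the lemma gives
\[
  \e[|D_i|]\le\frac{(b+1)w_i}{mL}\le3m\cdot\opt .
\]
As in Theorem~\ref{thm:approx}, Lemma~\ref{lem:silent} gives $\e[|U_L|]\le w_L/\pi_L\le12bmL\cdot\opt$.
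In total, $\e[|D|]\le(12b+3)mL\cdot\opt=O(b^3L)\cdot\opt$.

\textit{Rounds and awake rounds.}
Take $b=\lceil\alpha^{1/3}\rceil$.
Then $2\le b\le2\alpha^{1/3}$, and $L\le1+3\log_\alpha\Delta\le4\log_\alpha\Delta$ because $\alpha\le\Delta$.
The expected approximation factor is therefore $O(\alpha\log_\alpha\Delta)$.
By Lemma~\ref{lem:awake}, the round complexity is $O(\log_\alpha^2\Delta)$ and the awake complexity is $O(\log_\alpha\Delta)$.
\end{proof}

\section{Conclusions}

Once the threshold for joining is tied to the wake-up time, the single inequality~\eqref{eq:key} controls both what a stage costs and how much it leaves to the next one.
This gives an expected $O(\log\Delta)$-approximation with $O(\log\Delta)$ awake rounds, without simulating the greedy algorithm on the full graph.

Ji, Pai, and Pemmaraju~\cite{jpp} ask whether the same approximation factor is possible with $o(\log\Delta)$ awake rounds, and we do not resolve this.
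Our schedule spends $\Theta(\log\Delta)$ rounds in two places: every node wakes in every stage, and every witness wakes in every iteration of its stage.
An improvement along these lines would have to reduce both.

\end{document}
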